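# Stable Posterior Sampling for a Fixed Sparse Signal Takes $k\log^{3/2}n$ Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-sparse vector in $\mathbb R^n$ can be estimated from $O(k\log n)$ Gaussian measurements. Recent work on diffusion priors shows that its Bernoulli–Gaussian posterior can be sampled from $k\operatorname{polylog}n$ measurements, and it is tempting to regard the extra logarithms as slack in the analysis. We show that for a fixed signal, half a logarithm is real. Suppose that $k$ and the inverse noise level are polynomial in $n$. With $m\ge Ck\log^{3/2}n$ measurements, a Gibbs sampler with annealed data draws from the posterior in polynomial time, with no lower bound on the signal entries. With $Ck\log n\le m\le ck\log^{3/2}n$, there is a signal whose posterior mean is chaotic in the measurement noise, and no stable algorithm can approximate it or sample accurately. The upper bound compares two posterior samples and shows that they disagree on a small, nearly random set of coordinates. The lower bound is a rigorous de Almeida–Thouless instability.

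**Keywords:** posterior sampling, compressed sensing, spike-and-slab prior, disorder chaos

## 1 Introduction

Sampling a posterior distribution is a common way to solve an inverse problem and quantify the remaining uncertainty. In compressed sensing, the number of measurements needed for a point estimate is well understood. The number needed for efficient sampling has been falling quickly, and one may ask whether the two will meet.

### 1.1 Fixed signals and random signals

Lee, Xu and Chi [LXC26] study annealed Langevin dynamics with a Bernoulli–Gaussian diffusion prior. Their first theorem recovers a *fixed* sparse signal whose nonzero entries are well above the noise. Their second theorem samples the posterior of a *random* signal drawn from the prior. For Gaussian matrices both use about $k\log^4n$ measurements.

We ask about the remaining combination.

> How many measurements does it take to sample the posterior of a fixed signal?

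This is the setting in which frequentist guarantees for sparse posteriors are stated [CSV15]. It permits a signal that neither theorem covers, with all $k$ entries at the detection threshold. Lemma 1 of [LXC26] applies to such a signal and shows that $k\log^4n$ measurements suffice. The natural guess for the answer is $k\log n$.

### 1.2 Our contribution

We work with Gaussian matrices, polynomial sparsity and polynomially small noise.

- **Sampling.** If $m\ge Ck\log^{3/2}n$, the posterior of each fixed bounded $k$-sparse signal can be sampled in polynomial time to any inverse-polynomial total variation error. The posterior mean is also stable under perturbations of the noise (Theorem 1).
- **Instability.** If $Ck\log n\le m\le ck\log^{3/2}n$, no stable algorithm approximates the posterior mean of the threshold signal (Theorem 2). The posterior still contracts at the usual rate in this range.

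The lower bound concerns stable algorithms, as is customary for sampling problems with random data. It does not exclude every polynomial-time algorithm.

Here is the heuristic behind the exponent. The scalar posterior mean has slope of order $\log n$ on a window of width $(\log n)^{-1/2}$ around the threshold, in units of the noise. The noise puts about $k(\log n)^{-1/2}$ coordinates in that window. One pass of a perturbation through the matrix therefore multiplies its energy by about
$$\frac1m\cdot\frac{k}{\sqrt{\log n}}\cdot\log^2n .$$

### 1.3 Related works

For signals drawn from the prior, Kumar, Sarkar, Tian and Zhu sample from $k^3\log^3n$ measurements [KSTZ25], and later from $k^{3/2}\log^2n+k\log^3n$ [KSTZ26]. They ask whether $k\log n$ suffices. Theorem 2 gives a negative answer, for stable algorithms, to the fixed-signal version of that question. Within our regime, Theorem 1 improves on these bounds and on that of [LXC26]. Those papers cover all noise levels, and [LXC26] covers more matrix ensembles. The mixing theorem of Yang, Wainwright and Jordan [YWJ16] treats fixed signals but excludes entries near the threshold.

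Our variance inequality refines the symmetrization of [LXC26], which conditions two posterior samples on the union of their supports. We condition on the unordered pair of values at each coordinate, in the manner of duplicate variables [Per75], and apply the spectral condition of [EKZ22]. Small disagreement sets and sparse operator norms also drive recent work on Ising models in strong fields; see [KSTZ26] and its references. Our anticoncentration lemma is in the spirit of Wegner's estimate [Weg81] and of smoothed analysis [BV06]. Annealing under weak Poincaré inequalities follows [RW01, HMRW25], and annealing by adding noise to the measurements appears in [XGP25].

The instability in Theorem 2 is that of de Almeida and Thouless [AT78], established for the Sherrington–Kirkpatrick model by Toninelli [Ton02]. Replica calculations predict it for $\ell_0$ reconstruction [KWT09]. Our proof uses the cavity method [Tal11]. The use of chaos to rule out stable samplers is due to El Alaoui, Montanari and Sellke [EMS22].

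**Notation.** We write $A_J$ for the columns of $A$ indexed by $J$, and $P_J$ for the projection onto their span. Matrix norms are spectral unless marked otherwise. We put $\operatorname{osc}f=\sup f-\inf f$, $u_+=\max(u,0)$ and $u^-=\max(-u,0)$. Constants $c,C>0$ may change between lines and depend only on the fixed exponents $a,\alpha,B$ introduced below. Throughout, $n$ is sufficiently large in terms of these exponents.

## 2 Problem formulation

We observe $y=Ax^\star+\sigma\zeta$, where $A\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries and $\zeta\sim\mathcal N(0,I_m)$ is independent of $A$.

**Prior and posterior.** The prior $\mathsf{BG}(s,n)$ has independent coordinates with law $(1-\frac sn)\delta_0+\frac sn\mathcal N(0,1)$, where $s$ may be real. We write $\pi$ for the posterior and $\bar x(A,y)$ for its mean.

**Parameter regime.** Fix $a\in(0,1)$ and assume
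$$n^a\le k\le m\le n,\qquad n^{-1/a}\le s\le k,\qquad n^{-1/a}\le\sigma\le n^{-a}.\tag{1}$$
These conditions weaken as $a$ decreases. They include $\sigma=m^{-1/2}$, which is regression with unit-variance covariates and noise. The signal is a deterministic element of
$$\mathcal X_k=\{x:\ \|x\|_0\le k,\ \|x\|_\infty\le2\sqrt{\log n}\}.$$
Set
$$\lambda=\frac{\sigma s}{n-s},\qquad L=\log\frac1\lambda,\qquad\theta_\star=\sqrt{2L}.$$
We always have $m\ge Ck\log n$, so $s\le n/2$ and $L\asymp\log n$. The detection threshold is $\sigma\theta_\star$.

**Stability.** Let $\zeta'$ be an independent copy of $\zeta$. Put $\zeta_\varepsilon=\sqrt{1-\varepsilon}\,\zeta+\sqrt\varepsilon\,\zeta'$ and $y_\varepsilon=Ax^\star+\sigma\zeta_\varepsilon$.

**Definition 1.** An estimator $\hat x$ is *$(\alpha,\gamma)$-stable* at $x^\star$ if
$$\mathbb E\|\hat x(A,y)-\hat x(A,y_\varepsilon)\|^2\le\sigma^2k\,n^\gamma(\varepsilon+1/n)^\alpha\qquad\text{for all }\varepsilon\in[0,1].$$
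A randomized sampler is stable if its mean output is.

By Jensen's inequality, it suffices that a sampler satisfy this bound when its two runs share a random seed. The dependence on $A$ is unrestricted.

**Goal.** We seek the smallest order of $m$ above which stable, accurate posterior sampling is possible for every $x^\star\in\mathcal X_k$.

## 3 A Gibbs sampler with annealed data

The sampler turns the signal on gradually while holding the noise level fixed. Draw $\zeta^\circ\sim\mathcal N(0,I_m)$. For $0\le j\le N$ and $u=j/N$, set
$$y^{(j)}=\frac{uy+(1-u)\sigma\zeta^\circ}{\sqrt{u^2+(1-u)^2}},\qquad s_j=us+(1-u)n^{-1/a}.$$
Let $\pi_j$ be the posterior for the data $(A,y^{(j)})$ and the prior $\mathsf{BG}(s_j,n)$, so that $\pi_N=\pi$.

- *Initialization.* Start at $z=0$.
- *Updates.* For $j=1,\dots,N$, repeat the following $n^2$ times: pick $i$ uniformly and resample $z_i$ from its conditional law under $\pi_j$.

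Each update is a one-dimensional instance of the endpoint draw of [LXC26]. The important feature is that $y^{(j)}$ observes a signal in $\mathcal X_k$ with noise exactly $\mathcal N(0,\sigma^2I_m)$. Every intermediate target is therefore an instance of the original problem.

## 4 Main theorems

### 4.1 Sampling above the threshold

**Theorem 1.** Assume (1), $x^\star\in\mathcal X_k$ and $m\ge Ck\log^{3/2}n$.

1. For a suitable $N\le n^C$, the output $\widehat Z$ of the sampler satisfies
$$\mathbb E\,\mathsf{TV}\big(\mathcal L(\widehat Z\mid A,y),\pi\big)\le3n^{-1/a}.$$
2. For every $\varepsilon\in[0,1]$,
$$\mathbb E\|\bar x(A,y)-\bar x(A,y_\varepsilon)\|^2\le C\sigma^2k\varepsilon\log^2n.$$

Decreasing $a$ gives any inverse-polynomial accuracy. If the output is then clipped to norm $n$, its mean is polynomially close to $\bar x$. By part 2 the sampler is thus $(1,\gamma)$-stable for every fixed $\gamma>0$. The theorem also covers signals drawn from the prior with $s\ge n^a$, since these lie in $\mathcal X_{2s}$ with probability $1-O(1/n)$.

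### 4.2 Instability below the threshold

**Theorem 2.** For every $\alpha\in(0,1]$ there are $\gamma,c,C>0$ such that the following holds. Assume (1) and
$$Ck\log n\le m\le ck\log^{3/2}n .$$
Let $x^\star$ have $k$ entries equal to $\sigma\theta_\star$ and the rest zero. Then no $(\alpha,\gamma)$-stable estimator satisfies
$$\mathbb E\|\hat x-\bar x\|^2\le\sigma^2k\,n^{-\alpha}.\tag{2}$$
In particular, $\bar x$ is not $(\alpha,\gamma)$-stable, and neither is any sampler whose expected squared Wasserstein distance from $\pi$ is at most $\sigma^2kn^{-\alpha}$.

The theorem excludes maps that are $n^{\gamma/3}$-Lipschitz in $y$. By the Hermite expansion, it also excludes polynomials in $y$ of degree at most $n^{\gamma/2}$. Both statements allow arbitrary preprocessing of $A$ and full knowledge of $x^\star$.

## 5 Proof outline

From now on we divide signals and observations by $\sigma$. Thus $x=x^\star/\sigma$, $y=Ax+\zeta$, and
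$$\pi(dz)\propto e^{-\|y-Az\|^2/2}\nu^{\otimes n}(dz),\qquad\nu(dv)=\delta_0(dv)+\frac{\lambda}{\sqrt{2\pi}}e^{-\sigma^2v^2/2}\,dv.$$
Fix a set $S\supseteq\operatorname{supp}x$ of size $k$. Let $z,z'$ be conditionally independent samples from $\pi$, and let $\bar z$ be the mean of $\pi$. Probabilities refer jointly to $A,\zeta,z,z'$. Write
$$E=A^\top A-I,\qquad h=z-x,\qquad r=y-Az,\qquad F=\operatorname{supp}z\setminus S,$$
and put $d=z-z'$ and $D=\operatorname{diag}(|d_i|)$.

Given its support, $z$ is Gaussian with covariance at most $\sigma^{-2}I$ and mean of norm at most $\|y\|/\sigma$. Hence each fixed moment of $\|z\|$, $\|y\|$ and $\|A\|$ is at most a power of $n$. These *crude moment bounds* let us discard events of probability $n^{-B}$ inside expectations when $B$ is large.

Let $\mathcal R$ be the event that, for all $J\subseteq[n]$,
$$\begin{aligned}
&\|E_{S\cup J,S\cup J}\|^2\le C(k+|J|L)/m\quad\text{if }k+|J|L\le m,\\
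&\|P_{S\cup J}\zeta\|^2\le C(k+|J|L),\\
&\max_{i,j}|E_{ij}|\le n^{-a/3},\qquad\big|\|\zeta\|^2/m-1\big|\le n^{-a/3}.
\end{aligned}\tag{3}$$
The following lemma is proved in Appendix A.

**Lemma 1 (Localization).** For each $B$, if $m\ge CkL$ with $C$ large, then with probability at least $1-n^{-B}$ the event $\mathcal R$ holds and
$$\|Ah\|^2\le CkL,\qquad\|h\|_\infty\le C\sqrt L,\qquad|F|\le kn^{-a/2}.\tag{4}$$

### 5.1 The exchange inequality

Write $\operatorname{Var}_i$ for the variance given all coordinates but the $i$-th. We use Theorem 1 of [EKZ22]: if a law on $\{\pm1\}^q$ is proportional to $e^{\tau^\top Q\tau/2}$ with $0\preceq Q\prec I$, then $(1-\|Q\|)\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if$ for all $f$.

**Lemma 2 (Exchange inequality).** Fix $(A,y)$ and let $\operatorname{def}(\pi)=\pi^{\otimes2}\{\|DED\|>1/2\}$. For every bounded $f$,
$$\operatorname{Var}_\pi f\le2\sum_i\pi(\operatorname{Var}_if)+\operatorname{def}(\pi)\operatorname{osc}(f)^2.$$
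Moreover, $\|\operatorname{Cov}\pi\|\le\pi^{\otimes2}\big[\|d\|_\infty^2+\|d\|^2\mathbf 1\{\|DED\|>1/2\}\big]$.

*Proof.* Condition on the unordered pairs $\{z_i,z_i'\}$. Only the signs $\tau_i=\operatorname{sign}d_i$ on $\operatorname{supp}d$ remain random. The product prior is invariant under exchanging any pair. By the parallelogram law, $\tau$ therefore has law proportional to $\exp(-\tau^\top DED\tau/4)$. When $\|DED\|\le1/2$, the cited theorem applies with $Q=I/4-DED/2$, and $\|Q\|\le1/2$.

The function $\Psi=f(z)-f(z')$ is odd in $\tau$, so its conditional mean vanishes. Hence
$$\operatorname{Var}_\pi f=\tfrac12\mathbb E\Psi^2\le\sum_i\mathbb E\operatorname{Var}(\Psi\mid\text{pairs},\tau_{-i})+\operatorname{def}(\pi)\operatorname{osc}(f)^2 .$$
Conditioning on less increases expected variance. The $i$-th term is thus at most $\mathbb E\operatorname{Var}(\Psi\mid z_{-i},z'_{-i})=2\pi(\operatorname{Var}_if)$.

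For a unit vector $u$, the same theorem gives $\mathbb E[(u^\top d)^2\mid\text{pairs}]\le2\|d\|_\infty^2$ when $\|DED\|\le1/2$. This proves the covariance bound. ∎

The main work is to bound the defect, which is done in Appendix B.

**Proposition 1 (Weak interaction of two samples).** For each $B$, if $m\ge CkL^{3/2}$ with $C$ large, then $\mathbb P(\|DED\|>1/2)\le n^{-B}$.

### 5.2 Proof of Theorem 1

Let $K_j$ be one Gibbs update for $\pi_j$. It is an average of orthogonal projections in $L^2(\pi_j)$, so
$$\operatorname{Var}(K_jf)\le\operatorname{Var}f-\frac1n\sum_i\pi_j(\operatorname{Var}_if).$$
It does not increase oscillation. Applying Lemma 2 and iterating gives
$$\operatorname{Var}(K_j^{n^2}f)\le\big(e^{-n/2}+\operatorname{def}(\pi_j)\big)\operatorname{osc}(f)^2.$$

Take $f=\min(q,4)$, where $q=d\pi_{j-1}/d\pi_j$. Since $q-f\le4(\sqrt q-1)^2$, reversibility yields
$$\mathsf{TV}(\pi_{j-1}K_j^{n^2},\pi_j)\le2\sqrt{e^{-n/2}+\operatorname{def}(\pi_j)}+4\,\pi_j(\sqrt q-1)^2 .$$
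The last integral is a squared Hellinger distance. It is at most $1/(4N)$ times the integral of the Fisher information in $u$ over an interval of length $1/N$. By the crude moment bounds, its expectation is at most $n^C/N^2$. Proposition 1 applies to each $\pi_j$, so $\mathbb E\operatorname{def}(\pi_j)\le n^{-B}$.

The data for $\pi_0$ are pure noise, so the likelihood ratio of any $z$ against $0$ has mean one. Therefore
$$\mathbb E\,\pi_0(z\ne0)\le\Big(1+\frac{s_0}{n-s_0}\Big)^n-1\le2n^{-1/a}.$$
Summing over stages, the expected error is at most
$$2n^{-1/a}+4n^C/N+2N\sqrt{e^{-n/2}+n^{-B}}.$$
Choosing $N$ and then $B$ proves part 1.

For part 2, the Jacobian of $\bar z$ in $\zeta$ is $(\operatorname{Cov}\pi)A^\top$. Its squared Frobenius norm is at most $\|\operatorname{Cov}\pi\|\,\pi\|Ah\|^2$. By Lemmas 1 and 2 and Proposition 1, this has expectation at most $CkL^2$. The Hermite expansion gives $\mathbb E\|\bar z(\zeta)-\bar z(\zeta_\varepsilon)\|^2\le2\varepsilon\,\mathbb E\|\nabla\bar z\|_{\rm F}^2$. ∎

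### 5.3 Proof of Theorem 2

Enlarge the problem by one coordinate, labeled $0$, with an independent column $b\sim\mathcal N(0,I_m/m)$, signal value $\theta_\star$ and the same prior $\nu$. After decreasing $a$, both problems satisfy (1). Set
$$\kappa=a\alpha/8,\qquad\gamma=\alpha\kappa/20,\qquad\varepsilon=n^{-\kappa/10}.$$
Suppose that a stable estimator satisfies (2). By the triangle inequality, the original problem then obeys
$$\mathbb E\|\bar z(\zeta)-\bar z(\zeta_{\varepsilon'})\|^2\le9kn^\gamma(\varepsilon'+1/n)^\alpha\qquad(0\le\varepsilon'\le1).\tag{5}$$

Let $\Delta\in\mathbb R^{k+1}$ be the change in the enlarged posterior mean, on its $k+1$ signal coordinates, when $\zeta$ is replaced by $\zeta_\varepsilon$. Appendix C proves that the new coordinate often carries a large share of this change.

**Proposition 2 (Response of one coordinate).** If (5) holds and $m\ge CkL$ with $C$ large, then
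$$\mathbb P\Big(\Delta\ne0,\ \ \Delta_0^2\ge\frac{cL^2}{m}\|\Delta\|^2\Big)\ge\frac c{\sqrt L}.$$

The coordinates of $\Delta$ are exchangeable, so
$$\frac1{k+1}\ge\mathbb E\Big[\frac{\Delta_0^2}{\|\Delta\|^2}\mathbf 1\{\Delta\neq0\}\Big]\ge\frac{c^2L^{3/2}}m .$$
This fails when $m\le c^2kL^{3/2}$. ∎

## 6 Discussion

For fixed signals, stable sampling needs a factor of order $\sqrt{\log n}$ more measurements than estimation. Several questions remain.

- *The constant.* The heuristic of Section 1.2 predicts a transition at $m=kL^{3/2}/(3\sqrt\pi)$. We have not proved this. The value suggests that the gap appears only at very large $n$.
- *Tempering versus noising.* The targets of [LXC26] raise the postulated noise level without adding noise to the data. Little noise then moves coordinates out of the steep window. We conjecture that their stability requires $m\gtrsim k\log^2n$.
- *Constant noise.* We use $\sigma\le n^{-a}$ mainly to make false positives scarce. The case of constant $\sigma$ and $s=k$ is not covered.
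- *Unstable algorithms.* It is open whether one can sample below the threshold in polynomial time by giving up stability.

## Appendix A. Preliminaries

### A.1 Gaussian estimates

Let $G$ be an $m'\times j$ matrix with independent $\mathcal N(0,1/m)$ entries, where $m'\le m$. By [Ver18, Theorem 4.6.1], with probability at least $1-2e^{-u}$,
$$\Big\|G^\top G-\frac{m'}mI\Big\|\le C\sqrt{\frac{j+u}m}+C\frac{j+u}m.\tag{6}$$
Take $u=k+2|J|\log n$ and a union bound over $J$. Together with standard $\chi^2$ tails, this gives $\mathbb P(\mathcal R^c)\le e^{-n^c}$.

### A.2 Proof of Lemma 1

We work on $\mathcal R$. The first step begins like the containment argument of [LXC26].

**Step 1: prediction error.** Let $p$ be the normalized prior and $\ell(z)=\exp(\zeta^\top Ah-\|Ah\|^2/2)$, so that $\pi\propto\ell p$. On the box $\{h_{S^c}=0,\ \|h_S\|_\infty\le1\}$, the prior has $k$-dimensional density at least $e^{-CkL}$, and $\|Ah\|^2\le2k$. The average of $e^{\zeta^\top Ah}$ over this symmetric box is at least one. Hence $\int\ell\,dp\ge e^{-C_0kL}$.

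Since $\mathbb E_\zeta\ell(z)=1$, every set $\mathcal B$ depending only on $A$ satisfies
$$\mathbb P(\mathcal R,\ z\in\mathcal B)\le e^{C_0kL}\,\mathbb E\,p(\mathcal B).\tag{7}$$
The next three claims each hold outside an event of probability $e^{-k}$.

First, $p(|F|\ge q)\le e^{2s-q}$, so (7) gives $|F|\le CkL$.

Second, $\ell(z)\ge e^{-(C_0+1)kL}$. Since $\log\ell\le\|P_{S\cup F}\zeta\|^2-\|Ah\|^2/4$, it follows that
$$\|Ah\|^2\le C(k+|F|)L\le CkL^2=:R^2.\tag{8}$$

Third, $|F|\le Ck$. To see this, let $k\le j\le m/2$. For fixed $h$, the norm $\|Ah\|$ has the law of $\|h\|\|A_1\|$. Also $\|h\|\ge\|z_F\|$ and $\mathbb E\|A_1\|^{-j}\le C^j$. Bounding the slab density by $\lambda$ and using the volume of a $j$-dimensional ball,
$$\mathbb E\,p(|F|=j,\ \|Ah\|\le R)\le\binom nj\lambda^j\Big(\frac{CR}{\sqrt j}\Big)^j\le(C\sigma L)^j\le n^{-aj/2}.$$
Now apply (7) and sum over $Ck\le j\le CkL\le m/2$.

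Substituting the third claim into (8) gives $\|Ah\|^2\le CkL$. By (3), the same bound holds for every subvector of $h$.

**Step 2: entrywise error.** Let $\pi^{(i)}$ be the law of $z_{-i}$ given $z_i=x_i$. It depends only on $(A_{-i},\zeta)$. With $u=A_{-i}h_{-i}$,
$$\pi(dz)\propto\exp\big(h_iA_i^\top(\zeta-u)-h_i^2\|A_i\|^2/2\big)\,\nu(dz_i)\,\pi^{(i)}(dz_{-i}).$$
Restricting to $|h_i|\le1$ shows, as in Step 1, that the normalizer is at least $n^{-C}$.

If $|A_i^\top\zeta|\le t/8$ and $|h_i|>t$, the exponent is at most $-h_i^2/4-h_iA_i^\top u$. By Step 1 we may assume $\|u\|^2\le m/4$, and then $\mathbb E_{A_i}e^{-h_iA_i^\top u}\le e^{h_i^2/8}$. This case has probability at most $2n^Ce^{-t^2/8}$. Also $\mathbb P(\mathcal R,\ |A_i^\top\zeta|>t/8)\le2e^{-ct^2}$. Take $t=C\sqrt L$ and sum over $i$.

**Step 3: false positives.** Let $\pi_S$ be the law of $z_S$ given $z_{S^c}=0$, and put $r_S=y-A_Sz_S$. Then
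$$\pi(dz)\le\exp\big(r_S^\top A_Fz_F-\|A_Fz_F\|^2/2\big)\,\pi_S(dz_S)\,\nu^{\otimes S^c}(dz_{S^c}).$$
By (3) and Step 1, we may assume $\|r_S\|^2\le(1+\beta)m$ with $\beta=n^{-a/3}+CkL/m$. Neither $\pi_S$ nor $r_S$ involves $A_{S^c}$. With $t=\|z_F\|^2/m$, the exponential has average over $A_{S^c}$ equal to
$$(1+t)^{-m/2}\exp\Big(\frac{t\|r_S\|^2}{2(1+t)}\Big)\le e^{\beta\|z_F\|^2/2}.$$
On the events already obtained, $|F|=j$ therefore has probability at most
$$\binom nj\big(C\lambda\sqrt L\,e^{C\beta L}\big)^j\le\big(ekn^{-3a/4}/j\big)^j,$$
provided $m/(kL)$ is large enough. Sum over $j>kn^{-a/2}$. ∎

## Appendix B. Disagreement between two samples

Let $\mathcal G$ be the event that (3) and (4) hold. On $\mathcal G$ we have $\|r\|^2\ge2m/3$. Define the *local field* $\theta$ and the *margin* $\mu$ by
$$g=A^\top r,\qquad\theta=z+g,\qquad\mu_i=\begin{cases}\theta_\star-|\theta_i|,&z_i=0,\\|\theta_i|-\theta_\star,&z_i\ne0.\end{cases}$$
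Primes denote the same quantities for $z'$. Set $t_0=k/\sqrt L$.

### B.1 Pinning

For $J\subseteq[n]$ let $\Lambda_J=(\delta_0+dv)^{\otimes J}$. For $v\in\mathbb R^J$, let $\mathbb P_v$ be the law under which $(A,\zeta)$ is unchanged and $z\sim\pi(\cdot\mid z_J=v)$.

**Lemma 3 (Pinning).**

1. If $\|A_J\|\le2$, the law of $z_J$ under $\pi$ has density at most one with respect to $\Lambda_J$.
2. Let $w=v-x_J$ and $\tilde\zeta=\zeta-A_Jw$. Under $\mathbb P_v$, given $\mathcal F=\sigma(A_{J^c},\tilde\zeta,z)$,
$$A_J=-\frac{\tilde\zeta w^\top}{m+\|w\|^2}+G\Sigma^{1/2},\qquad\Sigma=I-\frac{ww^\top}{m+\|w\|^2},$$
where $G$ has independent $\mathcal N(0,1/m)$ entries. The residual $r$ is $\mathcal F$-measurable. If $\|w\|^2\le m$ and $\|r\|^2\ge m/2$, every subvector of $g_J$ has conditional density at most one.

*Proof.* Given $z_{J^c}$ and the support, the nonzero part of $z_J$ is Gaussian with precision at most $5I$. Since $5<2\pi$, part 1 follows.

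Under $\mathbb P_v$ we have $r=\tilde\zeta-A_{J^c}h_{J^c}$, so the law of $z$ depends on the data only through $(A_{J^c},\tilde\zeta)$. The display is then Gaussian conditioning of $A_J$ on $\tilde\zeta$, row by row. Finally, $g_J$ is conditionally Gaussian with covariance $\|r\|^2\Sigma/m\succeq I/4$. ∎

### B.2 Two estimates on the margins

The first estimate says that few coordinates have small margins, and that their columns are as well conditioned as a randomly chosen set of columns.

**Lemma 4 (Small margins).** Fix $K\ge1$. Outside an event of probability $e^{-t_0/2}$, the following holds on $\mathcal G$. Let $T\subseteq S$ and $H\subseteq[n]\setminus T$ with $|H|\le t_0/L$. Put $J=T\cup H$, $t=|T|$ and $\bar t=\max(t,t_0)$. Then
$$t\log K+cm\Big(\|E_{JJ}\|-\frac{C\bar tL}m\Big)_+^2\le C\bar t+\frac{Kk}{\bar t}\sum_{i\in T}|\mu_i|+\sum_{i\in T:\,z_i\ne0}g_i^2 .$$
The constants do not depend on $K$.

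*Proof.* Fix $T,H$ and pin $z_J=v$. On $\mathcal G$ we have $\|w\|_\infty\le C\sqrt L$, so $\|w\|^2\le C\bar tL\le m$.

Put $V=(S\cup F)\setminus J$, and let $\Pi$ project onto the orthogonal complement of $\tilde\zeta$ and the columns of $A_V$. Then $\Pi$ is $\mathcal F$-measurable, $\Pi r=0$ and $\Pi A_J=\Pi G\Sigma^{1/2}$. On $\mathcal G$, (3) gives
$$\|P_VA_J\|^2\le Ck/m,\qquad\|(I-P_V)\tilde\zeta\|^2\ge m/4,$$
$$\|A_J^\top(I-P_V)\tilde\zeta\|\le2\|P_{V\cup J}\tilde\zeta\|\le C(\sqrt k+\|w\|).$$
Since $k\le\bar tL$, these imply $\|(I-\Pi)A_J\|^2\le C\bar tL/m$. Also $\operatorname{rank}\Pi\ge m-2k-1$ and $\|I-\Sigma\|\le\|w\|^2/m$. Thus, on $\mathcal G$,
$$e:=\Big(\|E_{JJ}\|-\frac{C\bar tL}m\Big)_+\le e':=\min\Big(1,\Big\|G^\top\Pi G-\frac{\operatorname{rank}\Pi}mI\Big\|\Big).$$
Given $\mathcal F$, the variable $e'$ is independent of $g_J$, because $\Pi r=0$. By (6), $\mathbb E_v[\exp(cme'^2)\mid\mathcal F]\le e^{C\bar t}$.

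Define
$$X=\mathbf 1_{\mathcal G}\exp\Big(cme^2-\frac{Kk}{\bar t}\sum_{i\in T}|\mu_i|-\sum_{i\in T:\,z_i\ne0}g_i^2\Big).$$
Lemma 3 gives $\mathbb EX\le\int\mathbb E_vX\,\Lambda_J(dv)$ and lets us replace the law of $g_T$ by Lebesgue measure. Each coordinate of $H$ contributes a factor $C\sqrt L$. Each coordinate of $T$ contributes
$$\iint\exp\Big(-\frac{Kk}{\bar t}\big||v+g|-\theta_\star\big|-g^2\mathbf 1_{v\ne0}\Big)(\delta_0+dv)\,dg\le\frac{C\bar t}{Kk}.$$
Hence $\mathbb EX\le e^{C\bar t}(\bar t/Kk)^t$.

There are at most $(\mathrm ek/t)^t\exp(Ct_0)$ pairs $(T,H)$ with $|T|=t$, and $(\mathrm e\bar t/t)^t\le\exp(\bar t)$. The sum of $\mathbb EX$ over these pairs is therefore at most $e^{C\bar t}K^{-t}$. Markov's inequality, with failure probability $e^{-t_0}$ for each $t$, completes the proof. ∎

The second estimate controls coordinates on the wrong side of the threshold. Let $U=\{i\in S:|x_i|\le C\sqrt L\}$, with the constant from (4). On $\mathcal G$, all coordinates of $z$ in $S\setminus U$ are nonzero.

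**Lemma 5 (Negative margins).** Outside an event of probability $e^{-L^2}$, on $\mathcal G$ we have $\sum_{i\in U}\mu_i^-\le Ck/L$.

*Proof.* Fix $T\subseteq U$ of size $j=\lceil L^2\rceil$. We first show that
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_{i\in T}\mu_i^-\Big]\le(C/L)^j.\tag{9}$$
Put $\eta=A_T^\top(y-A_{T^c}z_{T^c})$. For $\|z_T\|_\infty\le C\sqrt L$, the entrywise bound in (3) and $\sigma\le n^{-a}$ have two consequences. First, $\|\theta_T-\eta\|_\infty\le1/L$. Second, the unnormalized $\Lambda_T$-density of $z_T$ given $z_{T^c}$ is within a factor two of $\prod_i\psi(z_i,\eta_i)$, where
$$\psi(0,\eta)=1,\qquad\psi(v,\eta)=\lambda(2\pi)^{-1/2}e^{\eta v-v^2/2}\quad(v\ne0).$$

Associate to $z$ the flipped vector $v\in\{0,\pm\theta_\star\}^T$, with $v_i=0$ if $z_i\ne0$ and $v_i=\theta_\star\operatorname{sign}\theta_i$ otherwise. For each of the $3^j$ values of $v$, part 1 of Lemma 3 gives, on $\mathcal G$,
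$$\pi(dz)\le4\prod_{i\in T}\frac{\psi(z_i,\eta_i)}{\psi(v_i,\eta_i)}\ \Lambda_T(dz_T)\,\pi(dz_{T^c}\mid z_T=v).$$

Let $u_i=|\eta_i|-\theta_\star$ and suppose $\mu_i<0$, so that $\mu_i^-\le|u_i|+1/L$.

- If $z_i=0$, then $u_i\ge-1/L$ and the $i$-th ratio equals $\sqrt{2\pi}\,e^{-\theta_\star u_i}$.
- If $z_i\ne0$, then $u_i\le1/L$ and the ratio has integral at most $\lambda e^{\eta_i^2/2}\le Ce^{-\theta_\star|u_i|/2}$ over $z_i$.

After multiplying by $\mu_i^-$, coordinate $i$ contributes at most $C\theta_\star^{-1}e^{-\theta_\star|u_i|/4}$ in either case.

The configuration with $z_T$ replaced by $v$ has squared residual at least $m/2$, and its local field is within $1/L$ of $\eta$. By part 2 of Lemma 3, that field has density at most one under $\mathbb P_v$. Integrating gives $C\theta_\star^{-2}$ per coordinate, which proves (9).

On $\mathcal G$, every $i\in U$ has $\mu_i^-\le\theta_\star+|g_i|\le C\sqrt{kL}$. The sum of $\prod\mu_i^-$ over ordered $j$-tuples of distinct indices is therefore at least $(\sum_U\mu_i^--Cj\sqrt{kL})_+^j$. Its expectation on $\mathcal G$ is at most $(Ck/L)^j$. Apply Markov's inequality and note that $j\sqrt{kL}=o(k/L)$. ∎

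### B.3 Proof of Proposition 1

Put $\chi=kL^{3/2}/m$, which we may take as small as we wish. Assume the conclusions of Lemmas 1 and 5 for both samples, and that of Lemma 4 for $z$. Let $W,W'$ be the two supports, and define
$$T=(W\triangle W')\cap S,\qquad I=W\cap W'\cap S,\qquad\bar S=S\cup F\cup F'.$$
Then $T\subseteq U$, $\|d\|_\infty\le C\sqrt L$ and $\|E_{\bar S\bar S}\|\le C\sqrt{k/m}$. We also have the identity
$$\theta-\theta'=d+g-g'=-Ed.\tag{10}$$

**Step 1: the common support.** Given the data and $W,W'$, the vector $g_W-\sigma^2z_W$ is centered Gaussian with covariance $A_W^\top A_W+\sigma^2I\preceq2I$. Also $\sigma^2\|z\|_\infty=o(1)$. By Gaussian concentration, outside an event of probability $e^{-ck/L^2}$,
$$\|g_{W\cap T}\|^2\le C\bar t,\qquad\|g_I\|^2\le Ck,\qquad\#\{i\in I:|g_i|>L^{1/4}/3\}\le k/L^2,\tag{11}$$
and likewise for $g'$. For the last bound, apply concentration to the distance from the cube of half-width $L^{1/4}/6$, whose second moment is at most $Cke^{-c\sqrt L}$.

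Since $\|d\|^2\le CkL$, we have $\|(Ed)_{\bar S}\|^2\le Ck^2L/m\le k$. By (10) and (11), $\|d_I\|^2\le Ck$. The bound on false positives then gives $\|d_{T^c}\|^2\le Ck$.

**Step 2: the disagreement set.** For $i\in T$ we have $\mu_i+\mu_i'=\pm(|\theta_i|-|\theta_i'|)$. Hence $|\mu_i|\le|(Ed)_i|+2\mu_i^-+2(\mu_i')^-$. Splitting $d$ into its parts on $T$ and $T^c$, and using Lemma 5,
$$\sum_{i\in T}|\mu_i|\le Ct\sqrt L\,\|E_{TT}\|+Ck\sqrt{t/m}+Ck/L .$$
Take any $H$ allowed in Lemma 4, with $J$ and $e$ as in its proof. Since $\|E_{TT}\|\le e+C\bar tL/m$ and $\bar t\ge t_0$,
$$\frac k{\bar t}\sum_{i\in T}|\mu_i|\le C\big(k\sqrt L\,e+\chi\bar t+t_0\big).$$
Lemma 4 and (11) now give
$$t\log K+cme^2\le C\bar t+CK\big(k\sqrt L\,e+\chi\bar t+t_0\big).$$

Choose $K$ with $\log K\ge C+2$, and then $\chi\le1/(CK)$. As $\bar t\le t+t_0$, we obtain $t+cme^2\le C(k\sqrt L\,e+t_0)$. Young's inequality and $k^2L/m=\chi t_0$ give $t+me^2\le Ct_0$. Since $t_0/m=\chi/L^2$, we conclude that for every allowed $H$,
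$$|T|\le Ck/\sqrt L,\qquad L\|E_{JJ}\|\le C\sqrt\chi.\tag{12}$$

**Step 3: the interaction.** By (12), $\|d\|^2\le Ck\sqrt L$, so $\|(Ed)_I\|^2\le C\chi k/L$. Choose
$$H=F\cup F'\cup\{i\in I:|d_i|>L^{1/4}\}.$$
By (10) and (11),
$$|H|\le2kn^{-a/2}+2k/L^2+C\chi k/L^{3/2}\le t_0/L,$$
so $H$ is allowed. Outside $J=T\cup H$, the entries of $d$ have magnitude at most $L^{1/4}$. Therefore
$$\|DED\|\le CL\|E_{JJ}\|+CL^{3/4}\|E_{\bar S\bar S}\|\le C\sqrt\chi\le1/2.$$
Using Lemma 1 with exponent $B+1$, the excluded events have total probability at most $n^{-B}$. ∎

## Appendix C. Proof of Proposition 2

We say that an event holds *typically* if it fails with probability at most $n^{-c}$.

**Truncation.** In both problems, let $h$ be the error in the original $n$ coordinates. In the enlarged problem, let $v=z_0-\theta_\star$. Condition the posteriors on $\|Ah\|^2\le C_1kL$ and, where applicable, on $|v|\le C_1\sqrt L$, with $C_1\ge2$ large.

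Apply Lemma 1 with large $B$, Markov's inequality and the crude moment bounds. Outside a data event of probability $n^{-2}$, the following hold in each problem.

- The conditioning changes the means of $z$, $Az$ and $v$ by at most $1/n$.
- The bounds (4) hold with conditioned posterior probability at least $1-n^{-2}$.
- The coordinates outside the true support contribute a vector of squared norm at most $kn^{-a/3}$ to the mean residual.

Let $\langle\cdot\rangle$ denote the conditioned posterior of the original problem, and put
$$\Phi(\zeta)=\langle Ah\rangle,\qquad u=\zeta-\Phi(\zeta),\qquad\rho=\Phi(\zeta)-Ah,\qquad\Gamma=\langle\rho\rho^\top\rangle.$$
Thus $r=u+\rho$. We have $\|\rho\|^2\le\beta m$ with $\beta=4C_1kL/m$, which may be taken as small as we wish. By (3), (5) and the facts above,
$$\frac1m\mathbb E\|\Phi(\zeta)-\Phi(\zeta_{\varepsilon'})\|^2\le Cn^\gamma(\varepsilon'+1/n)^\alpha+Cn^{-a/3}.\tag{13}$$
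The conditioning set does not depend on $\zeta$, so for every $w\in\mathbb R^m$,
$$\Phi(\zeta)-\Phi(\zeta+w)=\frac{\langle\rho\,e^{-w^\top\rho}\rangle}{\langle e^{-w^\top\rho}\rangle}.\tag{14}$$

**Step 1: stability makes the covariance small.** Let $t=n^{-\kappa}$, $w=\zeta_{t/m}-\zeta$ and $X=-w^\top\rho$. Since $\langle\rho\rangle=0$ and $\|\rho\|\le\sqrt m$, (14) gives
$$\|\Gamma w\|\le\|\Phi(\zeta)-\Phi(\zeta+w)\|+2\sqrt m\,\langle e^X-1-X\rangle .$$
Condition on $(A,\zeta)$ with $\|\zeta\|\le2\sqrt m$. For each $\rho$, the variable $X$ is Gaussian with variance at most $t$ and mean at most $2t$ in absolute value. Hence $\mathbb E\langle e^X-1-X\rangle^2\le Ct^2$. Also $\mathbb E\|\Gamma w\|^2\ge t\|\Gamma\|_{\rm F}^2/m$.

The right side of (13) at $\varepsilon'=t/m$ is at most $t^2$. Squaring and averaging gives
$$\mathbb E\|\Gamma\|_{\rm F}^2\le Cm^2n^{-\kappa}.\tag{15}$$

**Step 2: the new coordinate depends on one Gaussian.** Let $\nu_\star$ be the measure of $v$ induced by $\nu$, restricted to $|v|\le C_1\sqrt L$. Let $\Lambda$ be $\delta_{-\theta_\star}+dv$ on the same interval. With $\xi=b^\top u$, the enlarged conditioned posterior is obtained from $\langle\cdot\rangle\otimes\nu_\star$ by the weight
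$$\exp\big(v\xi+v\,b^\top\rho-v^2\|b\|^2/2\big).$$
Define
$$M(v)=\langle e^{vb^\top\rho}\rangle,\qquad\bar M(v)=\mathbb E_bM(v),\qquad R(v)=\langle\rho\,e^{vb^\top\rho}\rangle .$$
Then $M\ge1$ and $1\le\bar M(v)\le e^{\beta v^2/2}$.

For two independent copies $\rho_1,\rho_2$ we have $\langle|\rho_1^\top\rho_2|\rangle\le\|\Gamma\|_{\rm F}$. Integrating over $b$ gives
$$\operatorname{Var}_bM(v)=\Big\langle e^{v^2(\|\rho_1\|^2+\|\rho_2\|^2)/2m}\big(e^{v^2\rho_1^\top\rho_2/m}-1\big)\Big\rangle\le v^2e^{2\beta v^2}\frac{\|\Gamma\|_{\rm F}}m,$$
$$\mathbb E_b\|R(v)\|^2=\Big\langle\rho_1^\top\rho_2\,e^{v^2\|\rho_1+\rho_2\|^2/2m}\Big\rangle\le e^{2\beta v^2}\|\Gamma\|_{\rm F}.$$
Take $\beta$ so small that $e^{2\beta v^2}\le n^{\kappa/20}$ on the interval. By (15) and Markov's inequality, typically
$$\int\big(|M-\bar M|+\|R\|/\sqrt m\big)\,d\Lambda\le n^{-\kappa/10}=\varepsilon.\tag{16}$$

Let $f(\xi)$ be the mean of the probability measure
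$$q_\xi(dv)\propto e^{v\xi-v^2/2}\,\bar M(v)\,\nu_\star(dv).$$
The function $f$ depends on $(A,\zeta)$ but not on $b$. For $|\xi|\le3$, the probability proportional to $e^{v\xi-v^2/2}\nu_\star$ is at most $C\Lambda$. Typically $v^2\big|\|b\|^2-1\big|\le\varepsilon$ on the whole interval.

Let $\bar v$ and $\bar r$ be the enlarged posterior means of $v$ and of the residual $r-bv$. Using (16) and $M,\bar M\ge1$, we find that typically, whenever $|\xi|\le3$,
$$|\bar v-f(\xi)|\le L\varepsilon,\qquad\|\bar r-u\|\le L\varepsilon\sqrt m.\tag{17}$$
The same holds for the noise $\zeta_\varepsilon$, whose quantities we denote by $\tilde u$, $\tilde\xi$ and $\tilde f$.

**Step 3: the function $f$ has a steep window.** Put $\xi_0=\theta_\star^{-1}\log\bar M(-\theta_\star)\ge0$. We claim that $\mathbb P(\xi_0\le1)\ge0.8$.Let $w=\theta_\star b$. Convexity of $\log M$ and (14) give
$$0\le\log M(-\theta_\star)\le w^\top\big(\Phi(\zeta+w)-\Phi(\zeta)\big).$$
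Here $\mathbb E\,w^\top\Phi(\zeta)=0$ and $\mathbb E[w\mid A,\zeta+w]=\frac{2L}{m+2L}(\zeta+w)$. The density of $\zeta+w$ relative to $\zeta$ has second moment $(1-4L^2/m^2)^{-m/2}\le2$.

Under (3) and (4) we have $|\zeta^\top Ah|\le\|P_{S\cup F}\zeta\|\|Ah\|\le Ck\sqrt L$. Hence $\mathbb E(\zeta^\top\Phi(\zeta))^2\le Ck^2L$. By Cauchy–Schwarz,
$$\mathbb E\log M(-\theta_\star)\le CkL^{3/2}/m\le\theta_\star/20 .$$
Markov's inequality gives $\log M(-\theta_\star)\le\theta_\star/2$ with probability at least $0.9$. By (16), typically $\bar M(-\theta_\star)\le2M(-\theta_\star)$. This proves the claim.

Now suppose $\xi_0\le1$ and $|\xi-\xi_0|\le2/\theta_\star$. Before normalization, the atom of $q_\xi$ at $-\theta_\star$ has weight $\lambda e^{-\theta_\star(\xi-\xi_0)}\asymp\lambda$. Since $1\le\bar M(v)\le e^{v^2/4}$, the continuous part also has weight of order $\lambda$, and its mean is $O(1)$. Consequently
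$$f'(\xi)=\operatorname{Var}_{q_\xi}(v)\ge cL\qquad\text{for }|\xi-\xi_0|\le2/\theta_\star.\tag{18}$$

**Step 4: the size of the perturbation.** Typically $\|u\|^2/m$ and $\|\tilde u\|^2/m$ lie in $[1/2,2]$. Set
$$c_\star=\frac{u^\top\tilde u}{\|\tilde u\|^2}\in[-2,2],\qquad\tau=\frac{\|u-c_\star\tilde u\|}{\sqrt m}.$$
Since $\tau\le\|u-\tilde u\|/\sqrt m$, (13) and the choice of $\gamma$ give $\tau\le1/L$ typically.

For a lower bound, let $P=I-P_S$. Up to errors $o(\sqrt{m\varepsilon})$ from coordinates outside $S$, we have $Pu=P\zeta$ and $P\tilde u=P\zeta_\varepsilon$. Write $\zeta=\sqrt{1-\varepsilon}\,\zeta_\varepsilon+\sqrt\varepsilon\,\zeta''$, where $\zeta''$ is standard Gaussian and independent of $\zeta_\varepsilon$. Typically the Gram matrix of $P\zeta_\varepsilon$ and $P\zeta''$ is at least $(m/2)I$. Then
$$\|P(\zeta-c_\star\zeta_\varepsilon)\|^2\ge\frac m2\Big[(\sqrt{1-\varepsilon}-c_\star)^2+\varepsilon\Big].$$
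It follows that
$$\sqrt\varepsilon+|1-c_\star|\le C\tau,\qquad\|u-\tilde u\|\le C\tau\sqrt m.\tag{19}$$

The $k+1$ signal columns map $\Delta$ to the change in noise minus the change in mean residual, up to an error $o(\sqrt{m\varepsilon})$. By (3), their smallest singular value is at least $1/2$. Thus (17) and (19) show that typically, whenever $|\xi|,|\tilde\xi|\le3$,
$$\|\Delta\|\le C\tau\sqrt m.\tag{20}$$

**Step 5: conclusion.** Condition on $(A,\zeta,\zeta_\varepsilon)$ such that $\xi_0\le1$, $\tau\le1/L$, (19) holds and $\|\tilde u\|^2/m\in[1/2,2]$. This event has probability at least $3/4$. Over the randomness of $b$,
$$\xi=c_\star\tilde\xi+\tau Z,$$
where $Z$ is standard Gaussian and independent of $\tilde\xi$. The variable $c_\star\tilde\xi$ is centered Gaussian with variance of order one. Hence $|c_\star\tilde\xi-\xi_0|\le1/\theta_\star$ with probability at least $c/\sqrt L$.

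Fix such a value of $\tilde\xi$. For $|Z|\le2$, the point $\xi$ lies in the window (18), and $|\xi|,|\tilde\xi|\le3$. Whatever the value of $\tilde f(\tilde\xi)$, we therefore have
$$|f(\xi)-\tilde f(\tilde\xi)|\ge cL\tau$$
either for all $Z\in[1,2]$ or for all $Z\in[-2,-1]$.

By (19), the error $L\varepsilon$ in (17) is $o(L\tau)$. The events on which (17) or (20) fail have probability $o(L^{-1/2})$. With probability at least $c/\sqrt L$, we thus have both $|\Delta_0|\ge cL\tau>0$ and $\|\Delta\|\le C\tau\sqrt m$. ∎
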